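# Multiplier Zones and Communication Delays: Nearly Matching Time Bounds for Deterministic Dual Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex problems with affine coupling constraints in a multi-cluster network with communication delays. The optimal price vector is known to lie in a compact convex zone $J$, estimated for instance from historical prices. Let $D$ be the delay diameter of the network, $h$ the smoothness constant of the dual function, and
$$\mathsf T(J)=\inf_{\gamma>0}\{\operatorname{sfat}_\gamma(J)+h\gamma^2/\varepsilon\},$$
where $\operatorname{sfat}$ is the sequential fat-shattering dimension. For every zone, in every dimension, and on every network with at least two clusters, we prove that a deterministic algorithm needs worst-case time $D\,\mathsf T(J)$ to reach dual error $\varepsilon$, up to logarithmic factors and an additive $D$. Messages may be arbitrarily long, and the number of adaptive local oracle calls enters only through its logarithm. An algorithm that waits for every message attains this bound, up to logarithmic factors, when the clusters are single agents or their internal multipliers are small. The algorithm also tolerates a wrong zone, but is not computationally efficient. Randomized algorithms are not covered.

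## 1 Introduction

### 1.1 Background and Motivation

Dual decomposition coordinates agents through prices. Wang and Hu [1] developed it for networks of clusters with delayed links. Their asynchronous method projects the multipliers onto compact convex zones, which they suggest estimating from historical prices. Their ergodic $O(1/T)$ bound uses the zones only through their radii, and it does not cover a wrong zone.

Two questions follow. How much time does a zone save? And can agents recover the time lost to delays by computing while their messages are in transit?

The questions interact. An informative zone has low effective dimension, and in low dimension local computation looks powerful. An agent with a quadratic cost, for example, can identify it with a few oracle calls and send it in one message. We show that deterministic algorithms have no such shortcut for general strongly convex costs. The delay multiplies the complexity of the zone, whatever the zone is.

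### 1.2 Literature Review

Communication lower bounds were proved in [2, 3] for consensus problems and in [4] for coupled constraints. Heterogeneous delays are discussed in [5]. The smooth lower bounds in these works use quadratic chains and restrict the iterates to linear spans. The usual resisting oracle removes that restriction only when the dimension exceeds the total number of local calls.

Lower bounds with many more calls than dimensions are known for parallel optimization, where calls come in non-adaptive batches. In dimension $d$, they reach about $d^{1/3}$ batches [6, 7] and $d^{1/2}$ batches [8]. Those in [7, 8] also hold for randomized methods. Parallel optimization is further studied in recent work of Peng and Wu, which we know only through [9]. We therefore make no priority claim for the Euclidean-ball case of Corollary 2 below.

The effect of the domain on the number of *sequential* oracle calls was studied in [10]. Recent papers [11–14] obtain nearly optimal rates for $l_p$ balls, including $\widetilde O(T^{-3})$ for smooth functions on the $l_1$ ball. In particular, [11] connects oracle complexity with the sequential fat-shattering dimension of [15]. A lower bound on calls does not bound communication, since an agent may make many calls between two messages.

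This paper has two results.

1. **A time lower bound for every zone** (Theorem 1). It applies to all deterministic algorithms, with adaptive local calls and unrestricted messages. It needs no span or large-dimension assumption. This is the main result.
2. **An upper bound** (Theorem 2). It matches up to logarithmic factors for every compact convex zone, provided the intra-cluster multipliers are absent or small. Otherwise these multipliers, and any error in the zone, cost one additive term.

The lower bound adapts the wall functions of [8], the smoothing of [10], and online vector balancing [17]. Like the volume lower bound of [16], it exploits how little deterministic queries reveal about a convex body. The upper bound uses sequential covers and ghost samples [15], inequalities of Pisier [18] and Vitale [19], the log-determinant potential of ridge regression, and an outer loop in the style of Lan [20].

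*Notation.* Norms are Euclidean. The sets $\mathbb B$ and $\mathbb B_1$ are the Euclidean and $l_1$ unit balls, and $P_S$ is the projection onto $S$. The Gaussian width is $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, with $g$ standard Gaussian. The conjugate of $p$ is $p^*$. Its Moreau envelope is $e_\lambda p(x)=\min_y\{p(y)+\|x-y\|^2/(2\lambda)\}$, attained at $\operatorname{prox}_{\lambda p}(x)$. The letters $C,c$, with or without numerical subscripts, denote positive absolute constants unless defined otherwise.

## 2 Problem Formulation

### 2.1 Network Model

The agents are the vertices of a connected undirected graph and are partitioned into clusters $V_1,\dots,V_N$. Each link $e$ has an integer delay bound $q_e\ge1$. A message sent on $e$ at tick $t$ arrives at one of the ticks $t+1,\dots,t+q_e$. Let $D$ be the diameter of the graph with edge lengths $q_e$.

### 2.2 The Optimization Problem

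Agent $a$ holds a cost $F_a=f_a+g_a$ on $\mathbb R^M$. As in [1], the problem is
$$\text{(P1)}\qquad\min_x\ \sum_{i=1}^N\sum_{a\in V_i}F_a(x_i)\quad\text{subject to}\quad\sum_{i=1}^N A_ix_i\preceq b,\qquad b\in\mathbb R^B .$$

**Assumption 1.** The functions $f_a,g_a$ are proper, closed and convex, and $f_a$ is $\sigma_a$-strongly convex with $\sigma_a>0$.

**Assumption 2.** Some feasible $x$ has $x_i\in\operatorname{relint}\operatorname{dom}F_a$ for all $i$ and all $a\in V_i$.

The network, the constraints and the moduli $\sigma_a$ are public. An agent learns about its cost only through *local calls*. A call returns one of the following points, together with the value attained there:

- the *price response* $\arg\min_y\{F_a(y)+\langle\pi,y\rangle\}$ to a price $\pi$;
- the price response of $f_a$ alone;
- a proximal point of $g_a$, with any step size.

During one tick, an agent may make any number of adaptive calls, compute without restriction, and send messages of any length. We write $Q$ for a bound on the total number of calls.

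**Remark 1.** The algorithm of [1] uses the last two kinds of call, so it belongs to this model. Our algorithm uses the first kind.

## 3 Optimization Algorithm Development

### 3.1 Dual Problem

Put $\bar\sigma_i=\sum_{a\in V_i}\sigma_a$, and let $h>0$ satisfy $h\ge\sum_i\|A_i\|^2/\bar\sigma_i$. The multipliers are $z=(\nu,\phi)$, where $\phi\in\mathbb R^B$ and $\sum_{a\in V_i}\sqrt{\sigma_a}\,\nu_a=0$ in each cluster. Agent $a\in V_i$ faces the price
$$\pi_a(z)=\sqrt{h\sigma_a}\,\nu_a+(\sigma_a/\bar\sigma_i)A_i^\top\phi .$$
As $\nu$ varies, these prices range over all ways of splitting $A_i^\top\phi$ among the members of the cluster. The dual problem is
$$\text{(P2)}\qquad H^\star=\min_{z\in\mathcal C}H(z),\qquad H(z)=\sum_aF_a^*(-\pi_a(z))+\langle b,\phi\rangle,\qquad\mathcal C=\{z:\phi\succeq0\}.$$
Assumption 2 guarantees a minimizer. Since $\sum_a\|\pi_a(z)\|^2/\sigma_a\le h\|z\|^2$, the function $H$ is $h$-smooth. If all clusters are single agents, $\nu$ is absent.

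For a nonempty compact convex zone $J\subset\mathbb R^B_+$, let $\mathcal F(J,h,\rho)$ be the class of these problems that have a dual minimizer with $\phi^\star\in J$ and $\|\nu^\star\|\le\rho$.

**Definition 1** ([15]). A *$\gamma$-tree of depth $k$* in a set $S$ assigns a unit vector $v_\xi$ and a number $c_\xi$ to each sign string $\xi$ of length less than $k$. It also assigns a *leaf* $x_\xi\in S$ to each string of length $k$, in such a way that
$$\xi_t\big(\langle v_{\xi_{<t}},x_\xi\rangle-c_{\xi_{<t}}\big)\ge\gamma\qquad(t=1,\dots,k).$$
The largest possible depth is $\operatorname{sfat}_\gamma(S)$.

Fix the accuracy $\varepsilon>0$. For a zone $Z$ of diameter $R$, put
$$\mathsf T(Z)=\inf_{\gamma>0}\{\operatorname{sfat}_\gamma(Z)+h\gamma^2/\varepsilon\},\qquad\ell=\ln(3+hR^2/\varepsilon).$$

### 3.2 Algorithm Development

The algorithm is built on a *cut game* with margin $\Gamma$. Its state is a set $S$, initially $Z$. The player names a point $u$, the opponent names a unit vector $v$, and $S$ becomes $S\cap\{x:\langle v,x-u\rangle\ge\Gamma\}$. The player wins when $S$ is empty. Lemma 4 supplies a margin and a winning strategy that depend only on public data.

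In one *round*, each agent computes its price response at a common point, floods the result, and waits for all other results. Every agent then knows $H$ and $\nabla H$ at that point. Any $k$ rounds take at most $kD$ ticks, and the agents need not know the delays.

Write $w^+=P_{\mathcal C}(w-\nabla H(w)/h)$.

**Algorithm 1** (run identically by all agents, for a zone $Z$ of diameter $R$).

1. Take $z_0\in Z$. Set $z=z_0^+$ and $\Delta=hR^2/2$.
2. If $\Delta\le\varepsilon$, output $z$. Otherwise halve $\Delta$, set $\alpha=\min\{1,\Delta/(h\Gamma^2)\}$, and start a new cut game.
3. Let $u$ be the player's point. Compute $w=(1-\alpha)z+\alpha u$, $G=h(w-w^+)$ and $H(w^+)$.
   - If $H(w^+)\le H(z)-\alpha\Delta/2$, *accept* and set $z=w^+$.
   - Otherwise, if $G=0$, go to step 2.
   - Otherwise, play $v=-G/\|G\|$ as the opponent's move.
4. If the game is won, or $\lceil2/\alpha\rceil$ steps have been accepted since step 2, go to step 2. Otherwise go to step 3.

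## 4 Convergence Analysis

We first bound how often a procedure must switch between two oracles. A *proximal query* $(x,\lambda')$ to $p$ returns $y=\operatorname{prox}_{\lambda'p}(x)$ and $p(y)$.

**Lemma 1.** *Let $Z\subset\mathbb R^d$ have diameter $R$. Let $0<\gamma\le R$, let $T,Q\ge2$ be integers, and put $\lambda=\gamma^2/(4T)$. Suppose that*
$$\operatorname{sfat}_\gamma(Z)\ge C_0T\ln^4(3QR/\gamma).$$
*Consider a deterministic procedure that makes at most $Q$ adaptive proximal queries in $T$ phases, to $p_1$ in odd phases and to $p_2$ in even phases. Suppose that its last two phases both query $(\hat x,\lambda)$, for a point $\hat x$ of its choice. Then there are finite, coercive, convex polyhedral functions $p_1,p_2$ with a common minimizer $X\in Z$ for which*
$$\sum_{a=1}^2\big(e_\lambda p_a(\hat x)-e_\lambda p_a(X)\big)\ge\tfrac12 .$$

This is proved in Appendix 7.1.

**Theorem 1** (lower bound). *Fix a network with $N\ge2$, a zone $J$, and $h,\rho,\varepsilon>0$. Suppose that a deterministic algorithm does the following on every problem in $\mathcal F(J,h,\rho)$ with $M=B$, under all admissible delays. It makes at most $Q\ge1$ local calls, and by tick $\tau$ some agent outputs $\hat\phi$ with $\inf_\nu H(\nu,\hat\phi)\le H^\star+\varepsilon$. Then*
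$$\tau+D\ \ge\ \frac{c\,D\,\mathsf T(J)}{(\ell+\ln Q)^4}.$$

This is proved in Appendix 7.2.

The upper bound needs three lemmas. A *predictor* maps finite sequences in $\mathbb B$ to real numbers. A family $\mathcal P$ of predictors *tracks $S$ within $\delta$ for $n$ steps* if, for all $x\in S$ and $u_1,\dots,u_n\in\mathbb B$, some $p\in\mathcal P$ has $|p(u_1,\dots,u_t)-\langle u_t,x\rangle|\le\delta$ for every $t\le n$.

**Lemma 2.** *Let $S,S'\subseteq R\mathbb B$ be nonempty and compact, and let $0<\gamma\le R$.*

*(a) We have $\operatorname{sfat}_\gamma(S)\le R^2/\gamma^2$. For each $n$, some family $\mathcal P$ tracks $S$ within $2\gamma$ for $n$ steps and satisfies*
$$\ln|\mathcal P|\le\operatorname{sfat}_\gamma(S)\ln\big(1+n(2+R/\gamma)\big).$$

*(b) $\operatorname{sfat}_{5\gamma}(S+S')\le C\ln(3R/\gamma)\,\big(\operatorname{sfat}_\gamma(S)+\operatorname{sfat}_\gamma(S')\big)$.*

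*(c) $\operatorname{sfat}_\gamma(R\mathbb B_1)\le C(R/\gamma)\ln(3R/\gamma)$, and $\operatorname{sfat}_\gamma(S)\le1+C(w(S)/\gamma)\ln(3R/\gamma)$.*

The next lemma says that a convex zone is no richer than an $l_1$ ball once a few directions are removed.

**Lemma 3.** *Let $Z$ be compact and convex with diameter $R$, and let $0<\gamma\le R$. Put $K=\operatorname{sfat}_\gamma(Z)$ and $\ell_\gamma=\ln(3R/\gamma)$. There are an integer $n\le C\ell_\gamma(K+1)$, a number $\delta_0\in[\gamma,C\ell_\gamma^2\gamma]$, and a subspace $E$ with $\dim E<n$, such that*
$$\operatorname{sfat}_\delta(P_{E^\perp}Z)\le n\delta_0/\delta\qquad\text{for all }\delta\ge\delta_0 .$$

**Lemma 4.** *In the setting of Lemma 3, the player can win the cut game with margin $\Gamma=122\,\delta_0$ within $C\ell_\gamma^8(K+1)$ cuts.*

Lemmas 2–4 are proved in Appendices 7.3–7.5.

**Theorem 2** (upper bound). *Let Assumptions 1 and 2 hold.*

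*(a) Suppose that a compact convex set $Z$ contains a dual minimizer. For a suitable $\gamma$, Algorithm 1 stops within $C\ell^9(1+\mathsf T(Z))$ rounds, and its output satisfies $H(z)\le H^\star+\varepsilon$. The price responses $y_a$ at $z$ and the solution $x^\star$ of (P1) satisfy*
$$\sum_i\sum_{a\in V_i}\sigma_a\|y_a-x_i^\star\|^2\le2\varepsilon .$$

*(b) Let $J$ be any zone of diameter $R$, correct or not. For a dual minimizer, put $\rho^2=\|\nu^\star\|^2+\operatorname{dist}(\phi^\star,J)^2$. Run Algorithm 1 on $(\{0\}\times J)+r\mathbb B$ for $r=2^j\sqrt{\varepsilon/h}$, $j=0,1,\dots$, and keep the best output. Without knowledge of $\rho$, both error bounds in (a) hold after*
$$C\ln^{11}\!\big(3+h(R+\rho)^2/\varepsilon\big)\,\Big(1+\mathsf T(J)+\rho\sqrt{h/\varepsilon}\Big)$$
*rounds.*

This is proved in Appendix 7.6. Combining the two theorems gives the minimax time.

**Corollary 1.** *Let $N\ge2$. Suppose that all clusters are single agents, or that $0<\rho\le\sqrt{\varepsilon/h}\,(1+\mathsf T(J))$. Let $Q$ be at least the number of calls used in Theorem 2(b). Then the deterministic minimax time $\tau^\star$ on $\mathcal F(J,h,\rho)$ with $M=B$ satisfies*
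$$\tau^\star+D=\widetilde\Theta\big(D\,(1+\mathsf T(J))\big),$$
*where the hidden factors are fixed powers of $\ell+\ln Q$.*

Lemma 1 also applies to parallel optimization, as shown in Appendix 7.2.

**Corollary 2.** *Suppose that a deterministic method reaches error $\varepsilon$ on every $h$-smooth convex function with a minimizer in a compact set $Z\subset\mathbb R^d$. If it uses at most $Q\ge1$ first-order queries in $k$ batches, then $k+1\ge c\,\mathsf T(Z)/(\ell+\ln Q)^4$. For a ball of radius $R$, this is $\min\{d,R\sqrt{h/\varepsilon}\}$ up to logarithmic factors.*

**Remark 2.** Theorem 1 must depend on $Q$. With exponentially many calls, single-agent clusters can take a projected gradient step from every point of a $\sqrt{\varepsilon/h}$-net of $J$ and compare the results. This takes two exchanges.

## 5 Examples

Consider a market with $B$ commodities and at least two single-agent clusters, and put $\kappa=hr^2/\varepsilon$. The table gives $\mathsf T(J)$ up to logarithmic factors and an additive constant. By Corollary 1, multiplying by $D$ gives the minimax time.

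| Zone $J$ | $\mathsf T(J)$ |
|---|---|
| Euclidean ball of radius $r$ | $\min\{B,\kappa^{1/2}\}$ |
| $\{\phi\succeq0:\sum_j\phi_j\le r\}$, as obtained from a Slater point [22] | $\min\{B,\kappa^{1/3}\}$ |
| Box of price ranges with half-widths $r_1\ge\dots\ge r_B$ | $\min_{0\le k\le B}\big\{k+\big(\tfrac h\varepsilon\sum_{j>k}r_j^2\big)^{1/2}\big\}$ |
| Convex hull, of diameter $r$, of $m$ historical price vectors | at most $(\kappa\ln m)^{1/3}$ |

For the upper bounds, the leaves of a $\gamma$-tree are $2\gamma$-separated. Hence a $k$-dimensional set of radius $r$ has $\operatorname{sfat}_\gamma\le k\log_2(1+r/\gamma)$. Combine this with Lemma 2. For the box, split off the first $k$ coordinates. For the last row, use $w(J)\le r\sqrt{2\ln m}$.

For the lower bounds, a $k$-dimensional cube of side $2\gamma$ contains a $\gamma$-tree of depth $k$. The first two zones contain such cubes with $k=\min\{B,\lfloor r^2/\gamma^2\rfloor\}$ and $k=\min\{B,\lfloor r/(2\gamma)\rfloor\}$, respectively. In the box, let $k$ count the indices with $r_j\ge\gamma$. Group the other coordinates into blocks with $\sum r_j^2\in[\gamma^2,2\gamma^2)$ and use one diagonal of each block. This gives $\operatorname{sfat}_\gamma\ge k+\sum_{j>k}r_j^2/(2\gamma^2)-1$.

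## 6 Conclusion

Under the conditions of Corollary 1, the deterministic time needed to find prices is the delay diameter times a geometric invariant of the zone, up to logarithmic factors. The shape of the zone can save a polynomial factor. Polynomially many local calls during the delays save at most a polylogarithmic one. Randomized algorithms, efficient implementation, and the exact cost of large intra-cluster multipliers are not settled here.

## 7 Appendix

Symbols introduced in a proof are local to it.

### 7.1 Proof of Lemma 1

The adversary maintains a vector $G$. All answers of $p_1$ will lie above $\langle G,\cdot\rangle$, and all answers of $p_2$ above $1-\langle G,\cdot\rangle$, for the final $G$. Between phases, $G$ moves so that the function about to be queried can be small at $X$. These moves cannot be orthogonal to all earlier queries, so they are balanced against them instead.

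Fix a $\gamma$-tree of depth $K=\operatorname{sfat}_\gamma(Z)$ and move the origin to one of its leaves. Put
$$\Lambda=\ln(3QR/\gamma),\qquad k=\lceil\ln(2QK)\rceil,\qquad b=1536k .$$
By Lemma 2(a), $k\le C\Lambda$.

**Step 1: candidate leaves.** The adversary keeps a set $\mathcal S$ of leaves, initially all of them, and a subspace $F$, initially $\{0\}$.

To *pin* a vector, add it to $F$. If $F$ grows, let $e$ be the new orthonormal basis vector. Keep only the leaves for which $\langle e,x\rangle$ lies in a most populated interval of length $\gamma/(512K)$. A pin keeps at least a fraction $e^{-C\Lambda}$ of $\mathcal S$. There will be at most $2K$ pins, so
$$\|P_F(x-x')\|\le\gamma/8\qquad(x,x'\in\mathcal S).\tag{1}$$

Let $x$ be uniform on $\mathcal S$, with mean $m$, and define the spread
$$\operatorname{sp}=\max_{\|u\|=1}\big(\mathbb E|\langle u,x-m\rangle|^k\big)^{1/k}\le R .$$
If $|\mathcal S|\ge2$, then $\operatorname{sp}>\gamma/4$. To see this, descend from the root, always entering the child with more surviving leaves. The $K$ children not entered hold $|\mathcal S|-1$ leaves in total. So at some node both children hold a fraction at least $1/(2K)$ of $\mathcal S$. One of these two groups is at distance at least $\gamma$ from $m$ along the vector of that node. Hence $\operatorname{sp}\ge\gamma(2K)^{-1/k}\ge\gamma/e$.

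**Step 2: one simulation per scale.** The spread may fluctuate. The adversary therefore runs a separate copy of the procedure for each scale $s\in\{\gamma/2,\gamma,2\gamma,\dots\}$ below $2R$. All copies share $\mathcal S$ and $F$. The next move is always made by the copy with $s/2<\operatorname{sp}\le s$. Each copy alternates one *phase move* with $b$ *shift moves*. The construction stops when some copy completes its $T$th phase move.

For the copy at scale $s$, put $\beta=1/(48s)$ and $\kappa=16/(bs)$. This copy stores:

- a vector $G$, initially $0$;
- for each oracle, a list of *records* $(y_j,z_j,l_j)$, $j\ge1$, with $l_j$ affine and $l_j(y_j)=z_j$;
- a list of *registered* unit vectors with positive weights.

Write $\chi_1=1$, $\chi_2=-1$, $\psi_1(G,y)=\langle G,y\rangle$ and $\psi_2(G,y)=1-\langle G,y\rangle$.

*Phase move for oracle $a$.* Keep $\mathcal S$, $m$ and $G$ fixed during the phase, and put $(y_0,z_0)=(m,\psi_a(G,m))$. For each query $(x,\lambda')$, use the current records of oracle $a$ to form
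$$U(y)=\min\Big\{\sum_{j\ge0}\theta_jz_j+\chi_a\langle G,r\rangle+\beta\|r\|\ :\ y=\sum_{j\ge0}\theta_jy_j+r\Big\},\tag{2}$$
where $\theta$ ranges over probability vectors. The function $U$ is finite and convex. Moreover, $U-\chi_a\langle G,\cdot\rangle$ is $\beta$-Lipschitz, and $U(y_j)\le z_j$ for all $j\ge0$.

Let $p=\max\{1/8,\,U,\,l_1,l_2,\dots\}$. Answer with $y=\operatorname{prox}_{\lambda'p}(x)$ and $z=p(y)$. Store the record $(y,z,l)$, where $l=z+\langle x-y,\,\cdot-y\rangle/\lambda'$ supports $p$ at $y$. Take a minimizer in (2) at this $y$. If its $r$ is nonzero, register $\chi_ar/\|r\|$ with weight $1$.

By the subdifferential rule for a maximum, $l$ is a convex combination of the constant $1/8$, earlier functions $l_j$, and one affine minorant $l'$ of $U$. The slope of $l'$ is $\chi_aG+w$ with $\|w\|\le\beta$, and $l'(m)\le z_0$. Hence
$$l'(x')\le\psi_a(G,x')+\langle w,x'-m\rangle\qquad\text{for all }x'.\tag{3}$$

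At the end of the phase, delete every leaf $x'$ with $\langle w,x'-m\rangle>1/16$ for some $w$ of this phase. Since $e\beta s<1/16$, Markov's inequality shows that the deleted fraction is at most $Qe^{-k}\le1/2$. Then pin $m$, and pin the weighted sum of the registered vectors.

*Shift move after a phase for oracle $a$.* Take $u$ attaining the spread. By (1), the centered $k$th moment norm of $\langle P_{F^\perp}u,x\rangle$ is at least $\operatorname{sp}/2$. Let $v$ be $P_{F^\perp}u$ normalized. Centering at most doubles a moment norm, so $(\mathbb E|\langle v,x\rangle|^k)^{1/k}\ge s/8$. Thus at least a fraction $(s/(16R))^k$ of the leaves have $|\langle v,x\rangle|\ge s/16$. Keep these leaves and pin $v$.

Choose a surviving leaf $x^0$ and add to $G$ the increment
$$\delta=\frac{\chi_a\,v}{b\,\langle v,x^0\rangle},\qquad\|\delta\|\le\kappa .$$
Multiply the weight of each registered vector $u'$ by $1+\langle\delta,u'\rangle/(2\kappa)$. Pin the new weighted sum.

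**Step 3: the construction finishes.** There are at most $C\Lambda$ copies, and hence at most $CT\Lambda^2$ moves. Each move has two pins and keeps at least a fraction $e^{-C\Lambda^2}$ of the leaves. Initially there are $2^K$ leaves. For $C_0$ large, there are therefore at most $K$ moves, and at least two leaves always survive.

From now on, consider only the copy that finishes. Let $X$ be a surviving leaf and $\bar G$ the final value of $G$. Define $p_a=\max\{1/8,l_1,l_2,\dots\}$ from all records of oracle $a$.

**Step 4: the answers are correct for $p_a$.** We claim that $l_i(y_j)\le z_j$ for all $i,j\ge1$. If this holds before a query, then the function $p$ used for that query satisfies $p(y_j)\le z_j$. The new $l$ lies below $p$, and the new $z=p(y)$ is at least $1/8$ and at least every $l_i(y)$. The claim follows by induction.

Thus $p_a(y_j)=z_j$, and $l_j$ supports $p_a$ at $y_j$. This is the optimality condition for the proximal answer that was given.

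**Step 5: $X$ minimizes both functions.** Each increment satisfies $|\langle\delta,X\rangle-\chi_a/b|\le\kappa\gamma/(512K)$. Since $\kappa\le32/\gamma$, these errors sum to at most $1/16$. So $\langle G,X\rangle$ is within $1/16$ of $0$ in odd phases, and within $1/16$ of $1$ in even phases.

In each phase for oracle $a$, it follows that $\psi_a(G,X)\le1/16$. By (3) and the deletion rule, $l'(X)\le1/8$. Induction gives $l_j(X)\le1/8$ for all records. Hence $X$ minimizes $p_a$ and $e_\lambda p_a$, with value $1/8$.

**Step 6: every record lies above $\psi_a(\bar G,\cdot)$.** Each increment is orthogonal to the current weighted sum, so shift moves preserve the total weight. Every weight is therefore at most $Q$.

Fix a registered vector $u'$. Let $G$ be the vector at its registration, and let $t_i=\langle\delta_i,u'\rangle/(2\kappa)$ for the later increments $\delta_i$. The increments are mutually orthogonal, so $\sum_it_i^2\le1/4$. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we get $\sum_it_i\le\ln Q+1/4\le k$. Thus
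$$\langle\bar G-G,u'\rangle\le2\kappa k=\beta.\tag{4}$$

We now show by induction that $z_j\ge\psi_a(\bar G,y_j)$ for every record. Consider a new record $(y,z,l)$ and the minimizer chosen in (2). The pair $(y_0,z_0)$ of its phase satisfies the inequality with equality, because all later increments are orthogonal to $m$. By (4), $\chi_a\langle G,r\rangle+\beta\|r\|\ge\chi_a\langle\bar G,r\rangle$. Therefore
$$z\ge U(y)\ge\sum_{j\ge0}\theta_j\psi_a(\bar G,y_j)+\chi_a\langle\bar G,r\rangle=\psi_a(\bar G,y).$$

**Step 7: the error.** Orthogonality gives $\|\bar G\|^2\le Tb\kappa^2\le T/\gamma^2$. If $(y,z)$ is the answer of oracle $a$ to $(\hat x,\lambda)$, then
$$e_\lambda p_a(\hat x)=z+\frac{\|\hat x-y\|^2}{2\lambda}\ge\psi_a(\bar G,\hat x)-\frac\lambda2\|\bar G\|^2\ge\psi_a(\bar G,\hat x)-\frac18 .$$
Since $\psi_1+\psi_2=1$, the two envelopes sum to at least $3/4$ at $\hat x$. At $X$ they sum to $1/4$.

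Finally, replace $p_a$ by $\max\{p_a,\|\cdot\|_\infty-\omega\}$, with $\omega$ so large that nothing changes at $X$ or at any $y_j$. This makes $p_a$ coercive and preserves all answers. ∎

### 7.2 Proof of Theorem 1 and Corollary 2

There are agents $a_1,a_2$ in different clusters at distance $D'\ge D/2$. Indeed, if a pair at distance $D$ lies in one cluster, any agent outside that cluster is at distance at least $D/2$ from one member of the pair. Let every message on link $e$ take exactly $q_e$ ticks. Put
$$T=2\lfloor\tau/D'\rfloor+4,\qquad\gamma^2=64T\varepsilon/h,\qquad\lambda=\gamma^2/(4T),\qquad L=h/2 .$$

**The instances.** Given $p_1,p_2$ of the kind in Lemma 1, with $Z=J$, let $s_j=L\lambda\,e_\lambda p_j$. This function is $L$-smooth. Give agent $a_j$ the cost $s_j^*$, split as
$$f_{a_j}=\|\cdot\|^2/(2L),\qquad g_{a_j}=(L\lambda p_j)^* .$$
Give every other agent the cost $\frac\zeta2\|\cdot\|^2$. Set $b=0$, set $A_i=-I$ for the two selected clusters, and set $A_i=0$ otherwise.

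Then $\sum_i\|A_i\|^2/\bar\sigma_i\le h$. Coercivity of $s_j$ puts $0$ in the interior of $\operatorname{dom}s_j^*$, so Assumption 2 holds at $x=0$.

One dual minimizer has $\phi^\star=X$, price $-X$ at $a_1$ and $a_2$, and price $0$ elsewhere. It satisfies $\|\nu^\star\|=O(\sqrt\zeta)$ as $\zeta\to0$, uniformly over $X\in J$. Fix $\zeta$ in advance so that $\|\nu^\star\|\le\rho$ and so that $\zeta$ times the number of agents is at most $1/h$. The instances then lie in $\mathcal F(J,h,\rho)$.

Minimizing $H$ over $\nu$ gives $\sum_je_{\zeta_j}s_j(\phi)$. Here $\zeta_j\le1/(2L)$ is the total modulus of the other agents in the cluster of $a_j$, and $e_0s=s$. Convexity gives $e_{\zeta_j}s_j\ge s_j-\frac{\zeta_j}2\|\nabla s_j\|^2$. Smoothness gives $\|\nabla s_j\|^2\le2L(s_j-s_j(X))$. Hence
$$\inf_\nu H(\nu,\phi)-H^\star\ge\frac12\sum_{j=1}^2\big(s_j(\phi)-s_j(X)\big).\tag{5}$$

**The reduction.** By Moreau's identity and Fenchel's equality, each local call of $a_j$ can be answered with at most one proximal query to $p_j$. Everything else in the instance is fixed.

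Divide the ticks $0,\dots,\tau$ into blocks of length $D'$. The calls of $a_1$ in a block cannot depend on answers given to $a_2$ in the same block, and conversely. Each block can therefore be simulated by one phase for $p_1$ followed by one for $p_2$. Append two phases that query $(\hat\phi,\lambda)$. This is a procedure with $T$ phases and at most $Q+2$ queries. On answers that would make it exceed these limits, truncate it and take $\hat\phi=0$.

If Lemma 1 applied, (5) would give an error of at least $L\lambda/4=2\varepsilon$. So either $\gamma>R$, in which case $\operatorname{sfat}_\gamma(J)=0$, or $\operatorname{sfat}_\gamma(J)\le CT(\ell+\ln Q)^4$. In both cases,
$$\mathsf T(J)\le CT(\ell+\ln Q)^4+64T .$$
Since $T\le4(\tau+D)/D$, Theorem 1 follows.

For Corollary 2, use the $h$-smooth function $s_1+s_2$. One batch can be answered in two phases, so the same argument applies with $T=2k+2$. The value of $\mathsf T$ for a ball is computed in Section 5. ∎

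### 7.3 Proof of Lemma 2

We use Vitale's inequality [19]. If $\varphi_s$ is the density of $\mathcal N(0,s^2I)$ and $S$ is compact, then
$$\int\sup_{x\in S}\varphi_s(y-x)\,dy\le e^{w(S)/s}.\tag{6}$$
Taking the normalized integrand as a reference density shows that, for any random $X\in S$ independent of $g$, the mutual information satisfies
$$I(X;X+sg)\le w(S)/s.\tag{7}$$

**(a)** For a uniformly random path in a $\gamma$-tree of depth $k$,
$$k\gamma\le\mathbb E\Big\langle\sum_t\xi_tv_{\xi_{<t}},x_\xi\Big\rangle\le R\sqrt k .$$

The tracking bound is the sequential covering argument of [15], which we recall. Maintain a subset $\tilde S$ of $S$, initially $S$. Given $u$, slice $\tilde S$ according to which interval $[2j\gamma,2(j+1)\gamma)$ contains $\langle u,x\rangle$. Two non-adjacent slices cannot both have the same $\operatorname{sfat}_\gamma$ as $\tilde S$, since their trees could be joined into a deeper one. Predict the midpoint of an interval of length $4\gamma$ that contains all slices attaining this value.

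If the error would exceed $2\gamma$, *advice* names the correct slice. The predictor then outputs the midpoint of that slice and replaces $\tilde S$ by it. This lowers $\operatorname{sfat}_\gamma(\tilde S)$, so it happens at most $\operatorname{sfat}_\gamma(S)$ times. Each piece of advice is one of at most $n(2+R/\gamma)$ pairs of a time and a slice. Take one predictor for each possible advice list.

**(b)** Sums of predictors track $S+S'$ within $4\gamma$. Consider a $5\gamma$-tree in $S+S'$, whose depth $k$ is at most $R^2/\gamma^2$. Assign to each leaf a predictor that is accurate along its path. Two leaves cannot share a predictor, because their values differ by at least $10\gamma$ at the node where they separate. So $2^k$ is at most the number of predictors, and (a) gives the bound.

**(c)** A $\gamma$-tree of depth $k\ge1$ in $S$ defines $2^k$ disjoint cells
$$\{y:\xi_t(\langle v_{\xi_{<t}},y\rangle-c_{\xi_{<t}})>0\text{ for all }t\}.$$
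Suppose that a random vector $\zeta$ with density $\varphi$ has $\Pr(\langle v,\zeta\rangle\ge\gamma)\le1/(2k)$ for all unit $v$. Then $x_\xi+\zeta$ lies in cell $\xi$ with probability at least $1/2$. Summing over the cells gives
$$2^{k-1}\le\int\sup_{x\in S}\varphi(y-x)\,dy .$$

For the width bound, take $\varphi=\varphi_s$ with $s=\gamma/\sqrt{2\ln(2k)}$ and use (6).

For $S=R\mathbb B_1$, take independent Laplace coordinates of scale $s=\gamma/(2\ln(3k))$. The tail condition holds because $\mathbb Ee^{\langle v,\zeta\rangle/(2s)}=\prod_i(1-v_i^2/4)^{-1}\le4/3$. The integral is at most $e^{R/s}$.

In both cases, finish with $k\le R^2/\gamma^2$. ∎

### 7.4 Proof of Lemma 3

We use Pisier's $K$-convexity inequality [18, Chapter 2] in the following form. Let $\mathcal D$ be a symmetric convex body with $r\mathbb B\subseteq\mathcal D\subseteq r'\mathbb B$, and let $x(g)\in\mathcal D$ be a measurable function of a standard Gaussian vector. Then $\Psi=\mathbb E[x(g)g^\top]$ satisfies
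$$\mathbb E\|\Psi g\|_{\mathcal D}\le C(1+\ln(r'/r)),$$
where $\|\cdot\|_{\mathcal D}$ is the norm with unit ball $\mathcal D$.

Translate so that $0\in Z$, and take $\mathcal D=Z-Z+\gamma\mathbb B$. Let $\kappa\in[1,C\ell_\gamma]$ be Pisier's bound for this body. By Lemma 2(a), for some $n\le C\ell_\gamma(K+1)$ there is a family $\mathcal P$ with $\ln|\mathcal P|\le n/6$ that tracks $Z$ within $2\gamma$ for $2n$ steps. Put
$$W=64\kappa n\gamma\ln(en),\qquad\delta_0=10W/n .$$

**Step 1: removing wide directions.** We find $E$ with $\dim E<n$ such that
$$w(P_FZ)\le W\quad\text{for all subspaces }F\subseteq E^\perp\text{ with }\dim F\le n.\tag{8}$$

Start with $E=\{0\}$, and suppose that some $F$ violates (8). Let $g$ be standard Gaussian in $F$, let $x(g)$ maximize $\langle g,\cdot\rangle$ on $Z$, and form $\Psi$. Then $\operatorname{tr}(P_F\Psi)>W$, so the singular values of $P_{E^\perp}\Psi$ sum to more than $W$. For some $k\le n$, the $k$ largest are therefore all at least $W/(k\ln(en))$.

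Restrict $\Psi$ to the span of the corresponding right singular vectors. By Jensen's inequality, the restriction still obeys Pisier's bound. Add its range to $E$, which raises $\dim E$ by $k$, and repeat.

Suppose that $\dim E$ reaches a value $n'=\sum_ik_i\in[n,2n)$, using restrictions $\Psi_i$. With independent Gaussians $g_i$, put $Y=\sum_i(k_i/n')\Psi_ig_i$. By Markov's inequality, $Y\in2\kappa\mathcal D$ with probability at least $1/2$.

The map $(g_i)\mapsto Y$ is block triangular with respect to the successive orthogonal increments of $E$. Its diagonal blocks have singular values at least $W/(n'\ln(en))\ge32\kappa\gamma$. So the density of $Y$ in $E$ is at most $(80\kappa\gamma)^{-n'}$.

On the other hand, run $\mathcal P$ on an orthonormal basis of $E$. This covers $\mathcal D\cap E$ by $|\mathcal P|^2$ cubes of side $10\gamma$. Hence
$$\Pr(Y\in2\kappa\mathcal D)\le e^{n/3}4^{-n'}<1/2,$$
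a contradiction. The process therefore stops with $\dim E<n$, and (8) holds.

**Step 2: averaging leaves.** Let $\delta\ge\delta_0$ and $k=\lceil10W/\delta\rceil\le n$. It suffices to rule out a $\delta$-tree of depth $k$ in $P_{E^\perp}Z$. Given such a tree, project its vectors onto $E^\perp$, normalize them, and lift its leaves to $Z$.

Put $m=\lfloor n/k\rfloor$ and $s=\delta/(3m)$. Then $n/2<mk\le n$ and $s\ge10W/(3n)\ge10\gamma$. Draw independent uniform paths $\xi=(\xi^1,\dots,\xi^m)$, with leaves $X_1,\dots,X_m$. By convexity, their average $\bar X$ lies in $Z$. Let $g$ be an independent standard Gaussian vector.

Go through the pairs $(i,t)$ in lexicographic order. At each pair, reveal $\langle v_{\xi^i_{<t}},\bar X+sg\rangle$ and then $\xi^i_t$. By Gram–Schmidt, the $j$th measurement is equivalent to $Y_j=\langle u_j,\bar X+sg\rangle$, where the nonzero $u_j$ are orthonormal and determined by the signs already revealed. Let $\mathcal G_j$ be everything revealed before $Y_j$, and put
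$$\mathcal I=\sum_jI(\xi;Y_j\mid\mathcal G_j).$$

*Upper bound.* Choose a predictor in $\mathcal P$, as a function of $\xi$, that is accurate for $\bar X$ along $(u_j)$. Conditioning on it costs at most $\ln|\mathcal P|$ in total. Once it is known, each signal $\langle u_j,\bar X\rangle$ is known to within $2\gamma$, and its Gaussian noise is fresh. Thus
$$\mathcal I\le n/6+mk\cdot2\gamma^2/s^2\le n/6+0.02\,mk .$$

*Lower bound.* Fix $i$ and condition on all other paths. By the chain rule, this can only decrease each term of $\mathcal I$. The entropy $k\ln2$ of $\xi^i$ now splits into three parts.

- The measurements of earlier paths amount to $P_F(X_i+\delta g/3)$ for a known subspace $F\subseteq E^\perp$ with $\dim F\le n$. By (7) and (8), they account for at most $3W/\delta\le0.3k$.
- Just before $\xi^i_t$ is revealed, it can be decoded with error probability at most $\Pr(\mathcal N(0,1)\ge3)<0.0014$. By Fano's inequality, revealing the signs accounts for at most $0.011k$.
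- The remainder, at least $0.38k$, comes from the measurements of path $i$.

Summing over $i$ gives $\mathcal I\ge0.38\,mk$. The two bounds imply $0.36\,mk\le n/6$, which contradicts $mk>n/2$. ∎

### 7.5 Proof of Lemma 4

Translate and scale so that $0\in Z$ and $\delta_0=1$. If now $R<1$, naming $0$ wins at once, so assume $R\ge1$.

Let $T$ be the least positive integer with $T\ge C_1n\Lambda^7$, where $\Lambda=\ln(3RT)$. Then $\Lambda\le C\ell_\gamma$ and $T\le C\ell_\gamma^8(K+1)$. Put $\eta=c_1/\Lambda^3$. We will choose $c_1\le1$ small and then $C_1$ large.

Call a set *$0$-safe* if it is nonempty. Call it *$k$-safe* if, for every point the player names, some cut leaves a $(k-1)$-safe set. If $Z$ is not $T$-safe, backward induction gives the required strategy. Suppose, for a contradiction, that it is $T$-safe.

**Step 1: balanced cuts.** Let $S\subseteq Z$ be $k$-safe, with $k\ge1$. Call a pair $(v,c)$, with $\|v\|=1$ and $|c|\le R$, *good* if $S\cap\{\langle v,x\rangle\ge c\}$ is $(k-1)$-safe.

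Every pair $(v,-R)$ is good. For each $u$, some good pair has $c\ge\langle v,u\rangle+122$. So the halfspaces $\{\langle v,x\rangle\ge c-121\}$ of the good pairs have empty intersection. Finitely many of them already have bounded intersection, so by compactness finitely many have empty intersection. Farkas' lemma gives good pairs and weights $\lambda_i\ge0$ with
$$\sum_i\lambda_iv_i=0,\qquad\sum_i\lambda_i(c_i-121)>0.\tag{9}$$

**Step 2: a random play.** Set $W_0=P_{E^\perp}+R^{-2}P_E$. At time $t$, normalize a pair $(v,c)$ by
$$\omega=\max\{1,(v^\top W_{t-1}^{-1}v)^{1/2}\},\qquad(\bar v,\bar c)=(v,c)/\omega .$$
Draw two independent pairs from the family (9) for the current set, with probabilities proportional to $\lambda_i\omega_i$. A fair coin declares one *real* and the other a *ghost*, marked by a prime. Cut with the real pair, and put $W_t=W_{t-1}+\eta^2\bar v_t\bar v_t^\top$.

After $T$ cuts, choose a surviving point $X$ as a function of the real pairs. Define
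$$e_t=\langle\bar v_t,X\rangle-\bar c_t\ge0,\qquad e_t'=\langle\bar v_t',X\rangle-\bar c_t' .$$
Both are at most $2R$ in absolute value.

At most $T/2$ steps have $\omega_t>2$. To prove this, let $W_t^\perp\succeq I$ be the compression of $W_t$ to $E^\perp$. The quantity $\ln\det W_t-\ln\det W_t^\perp$ is the log-determinant of a Schur complement on $E$. This Schur complement is nondecreasing and stays between $R^{-2}I$ and $(1+T)I$. So the quantity grows by at most $2n\Lambda$ in total. When $\omega_t>2$, the matrix determinant lemma shows that it grows by at least
$$\ln(1+\eta^2)-\ln(1+\eta^2/4)\ge\eta^2/4 .$$
There are thus at most $8n\Lambda/\eta^2$ such steps, which is at most $T/2$ for large $C_1$.

Write $U=\mathbb E\sum_te_t$. Write $U_+$ and $U_-$ for the expected sums of the positive and negative parts of $e_t'$. Given the real past, the ghost is independent of $X$. By (9),
$$U_--U_+=\mathbb E\sum_t\bar c_t\ge121\,\mathbb E\sum_t\omega_t^{-1}>30T.\tag{10}$$

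**Step 3: predicting the slacks.** For either pair at time $t$, put $f=W_{t-1}^{-1}\bar v$. Expanding $\langle f,W_{t-1}X\rangle$ gives
$$\langle\bar v,X\rangle-\bar c=\big\langle W_0^{1/2}f,\,P_{E^\perp}X+P_EX/R\big\rangle+\sum_{j<t}\eta\langle f,\bar v_j\rangle\,(\eta e_j)+\text{a known term}.$$
The coefficient vectors are known and lie in $\mathbb B$, because
$$\|W_0^{1/2}f\|^2+\sum_{j<t}\eta^2\langle f,\bar v_j\rangle^2=f^\top W_{t-1}f\le1 .$$
The term containing $P_EX/R$ is at most $1$ in absolute value. It remains to track $P_{E^\perp}X$ and the vector $(\eta e_j)_{j\le T}$ for $2T$ steps.

Fix $\delta\in\{1,2,4,\dots\}$ with $\delta\le R$. By Lemmas 2(a) and 3, the first vector is tracked within $2\delta$ by a family of log-size at most $Cn\Lambda/\delta$.

For the second vector, let $i=\lfloor\eta\sum_te_t/\delta\rfloor\le2RT$. If $i=0$, predict zero. Otherwise, by Lemma 2(a) and (c), the ball $(i+1)\delta\mathbb B_1$ is tracked within $2\delta$ by a family of log-size at most $Ci\Lambda^2$.

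Give index $i$ the mass $(1-\frac1{2R})(2R)^{-i}$, and divide this mass equally among its combined predictors. The total mass is at most $1$. On every outcome, some predictor estimates all $e_t$ and $e_t'$ within $5\delta$ and has mass $e^{-L_\delta}$, where
$$\delta L_\delta\le C\Big(n\Lambda+\eta\Lambda^2\sum_te_t\Big).$$
Summing over the scales,
$$\Xi:=\sum_\delta\delta\,\mathbb EL_\delta\le C_2(n\Lambda^2+\eta\Lambda^3U).\tag{11}$$

**Step 4: comparing real and ghost slacks.** A fixed predictor makes both predictions at time $t$ before the coin is tossed. Let $\alpha_t$ and $\alpha_t'$ indicate whether its real and ghost predictions lie in a fixed interval. Since $(e^{1/2}+e^{-3/2})/2<1$, the process $\exp\big(\frac12\sum_t(\alpha_t-3\alpha_t')\big)$ is a supermartingale. Sum over the predictors with their masses and apply Jensen's inequality. For the accurate predictor, this gives
$$\mathbb E\sum_t(\alpha_t-3\alpha_t')\le2\,\mathbb EL_\delta .$$
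The same bound holds with $\alpha_t$ and $\alpha_t'$ exchanged.

Use the exchanged bound on $(-\infty,-5\delta)$, recalling that $e_t\ge0$. Use the original bound on $(10\delta,\infty)$. We obtain
$$\sum_t\Pr(e_t'<-10\delta)\le2\,\mathbb EL_\delta,\qquad\sum_t\Pr(e_t>15\delta)\le3\sum_t\Pr(e_t'>5\delta)+2\,\mathbb EL_\delta .$$
For $0\le x\le2R$ and $a\ge5$, the sum $\sum_\delta\delta\mathbf 1[x>a\delta]$ lies between $x/a-1$ and $2x/a$. Multiplying by $\delta$ and summing therefore gives
$$U_-\le10T+20\Xi,\qquad U\le15T+18U_++30\Xi .$$
By (10), $U_+\le U_-$, so $U\le195T+390\Xi$.

Choose $c_1\le1/(780C_2)$. Then (11) gives $\Xi\le C_2n\Lambda^2+T/4+\Xi/2$. Hence $\Xi\le T$ for large $C_1$, and $U_-\le30T$. This contradicts (10). ∎

### 7.6 Proof of Theorem 2

**(a)** Let $z^\star\in Z$ be a dual minimizer. For any $w$, with $G=h(w-w^+)$, the gradient-mapping inequality [21, Section 2.2] states that
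$$H(z')\ge H(w^+)+\langle G,z'-w\rangle+\|G\|^2/(2h)\qquad(z'\in\mathcal C).\tag{12}$$
With $w=z_0$ and $z'=z^\star$, it shows that the initial error is at most $hR^2/2$. We may therefore assume $hR^2>2\varepsilon$.

We claim that a stage starting with error at most $2\Delta$ ends with error at most $\Delta$. Suppose instead that the error exceeds $\Delta$ throughout the stage. Average (12) at $z$ and $z^\star$ with weights $1-\alpha$ and $\alpha$. At a step that is not accepted, this gives
$$\alpha\langle-G,z^\star-u\rangle\ge\frac{\|G\|^2}{2h}+\frac{\alpha\Delta}2\ge\|G\|\sqrt{\frac{\alpha\Delta}h}\ge\alpha\Gamma\|G\| .$$
So $G\ne0$, and $z^\star$ survives the cut. The stage must then end after $\lceil2/\alpha\rceil$ accepted steps. These lower the error by at least $\Delta$, a contradiction.

Whether or not the zone is correct, Lemma 4 bounds the number of steps in a stage by $C\ell_\gamma^8(K+1)+3+2h\Gamma^2/\Delta$. Each step takes two rounds. There are at most $C\ell$ stages, and the last has $\Delta>\varepsilon/2$. For $\gamma\in[\sqrt{\varepsilon/h},R]$, the total number of rounds is therefore at most
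$$C\ell^9(1+\operatorname{sfat}_\gamma(Z))+C\ell^4h\gamma^2/\varepsilon .$$
Restricting $\gamma$ to this interval raises the infimum defining $\mathsf T(Z)$ by at most $1$. This proves the bound on rounds.

The price responses at $z^\star$ are the components of $x^\star$. Each $F_a^*$ is convex and $1/\sigma_a$-smooth, so
$$H(z)-H^\star\ge\langle\nabla H(z^\star),z-z^\star\rangle+\sum_i\sum_{a\in V_i}\frac{\sigma_a}2\|y_a-x_i^\star\|^2 .$$
The inner product is nonnegative, which gives the primal bound.

**(b)** Let $\Lambda=\ln(3+h(R+\rho)^2/\varepsilon)$. The first run with $r\ge\rho$ has a correct zone, and it is among the first $C\Lambda$ runs.

Lemma 2(a) gives $\mathsf T(r\mathbb B)\le2r\sqrt{h/\varepsilon}$. Translate $J$ to contain the origin and apply Lemma 2(b). Take as $\gamma$ the largest of $\sqrt{\varepsilon/h}$ and near-optimal scales for $J$ and $r\mathbb B$, capped at $R+r$. For each of these runs, we obtain
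$$\mathsf T\big((\{0\}\times J)+r\mathbb B\big)\le C\Lambda\big(1+\mathsf T(J)+\rho\sqrt{h/\varepsilon}\big).$$
Summing the bounds from (a) completes the proof. ∎
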